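\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{What a Rank-Correlated Surrogate Function Is Worth\\ in Comparison-Based Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surrogate-assisted evolution strategies accept a surrogate when its Kendall rank correlation $\tau$ with the objective, under the Gaussian sampling distribution, exceeds a threshold $\bar\tau$. The known guarantee for information-geometric optimization (IGO) needs $\bar\tau>0.996$ and does not show that any evaluation is saved. We ask how much progress can be extracted from a surrogate about which only $\tau\ge\bar\tau>0$ is known. For two linear functions, the cosine between the gradients is $\sin(\pi\tau/2)$. We prove that this relation extends to measurable functions if IGO mean updates are computed under randomly displaced and shrunk copies of the sampling distribution. The best of $K$ such updates on the surrogate has expected squared cosine at least $(1-(5/6)^K)\sin^2(\pi\tau/2)$ with an update on the objective. On a smooth strongly convex function with condition number $\kappa$, the resulting algorithm converges with factor $1-(1-\epsilon)\sin^2(\pi\bar\tau/2)/\kappa$ per surrogate, for every $\bar\tau>0$. The number of true comparisons it uses per surrogate does not depend on the dimension $d$. A matching lower bound shows that, on the spherical function, one surrogate is worth $d\log_2\sec(\pi\bar\tau/2)+o(d)$ comparisons. We also determine the corresponding cosine for the Pearson correlation between weights.
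\end{abstract}

\section{Introduction}

Evolution strategies minimize a black-box function $f:\R^d\to\R$ by ranking samples from a Gaussian distribution and moving the distribution toward the better samples. Information-geometric optimization (IGO) \cite{igo} is a general form of this update, and it contains the rank-$\mu$ update CMA-ES. If $f$ is expensive, the samples can be ranked with a cheap surrogate $g$. A common safeguard is to accept $g$ only while Kendall's rank correlation $\tau$ between $f$ and $g$ is at least a threshold $\bar\tau$ \cite{lq}.

Akimoto \cite{akimoto} analyzed this safeguard with $\tau$ taken under the current sampling distribution. For the rank-$\mu$ update on a convex quadratic function, he proved that the expected objective value $J$ decreases when $\bar\tau$ is close enough to one. For every choice of weights, his threshold is at least $323/324$ and the guaranteed decrease per iteration is at most $J/(36d)$ (see Section~\ref{sec:case}). How many evaluations a surrogate can save was left open.

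That analysis fixes the algorithm and looks for a safe threshold. We fix the threshold and look for the best algorithm. Our research question is the following: \emph{if a surrogate is known only to satisfy $\tau\ge\bar\tau$, how much progress can be extracted from it, and how many comparisons of $f$ does it replace?}

The difficulty is that the condition says little about $g$. The surrogate may be discontinuous, its IGO mean update may vanish, and it may be positively correlated with objectives that have no common descent direction. A linear surrogate of a linear objective has none of these defects. Its gradient has cosine exactly $\sin(\pi\tau/2)$ with the true gradient, by Greiner's relation \cite{kruskal}. We show that a few true comparisons make every surrogate almost as useful as a linear one with the same $\tau$.

Our contributions are as follows.
\begin{itemize}
\item We extend Greiner's relation, as a sharp inequality, to measurable $f$ and $g$. Gradients are replaced by IGO mean updates under random localizations of the Gaussian (Theorem~\ref{thm:kendall}). The proof compares the copula of $f$ and $g$ with a Gaussian copula (Proposition~\ref{prop:copula}).
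\item For every $\bar\tau>0$, we obtain linear convergence on smooth strongly convex functions. The rate and the number of true comparisons per surrogate are independent of $d$, and the number of surrogate evaluations is linear in $d$ (Theorem~\ref{thm:upper}).
\item We prove that on the spherical function in high dimension this rate is optimal, including its constant. This gives the exchange rate between surrogates and comparisons (Theorem~\ref{thm:lower}).
\item We derive the sharp cosine for the Pearson correlation between weights, the alternative criterion proposed in \cite{akimoto} (Theorem~\ref{thm:pearson}).
\end{itemize}

\section{Information-Geometric Optimization}

Let $P_\theta=\cN(m,C)$ with $C$ positive definite, and let $J(\theta)=\E_{x\sim P_\theta}[f(x)]$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $x_+=\max\{x,0\}$. The following assumption from \cite{akimoto} is in force throughout.

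\begin{assumption}\label{asm}
The functions $f$ and $g$ are measurable, and each of their level sets is Lebesgue-null.
\end{assumption}

\paragraph{Ranks}
We use the coordinates $z$ given by $x=m+C^{1/2}z$. Let $Z,Z'$ be independent $\cN(0,I)$ vectors, and define the rank of $z$ under $g$ by
\[
G(z)=\Pr\bigl[g(m+C^{1/2}Z)\le g(m+C^{1/2}z)\bigr].
\]
Define $F$ from $f$ in the same way. Both $F(Z)$ and $G(Z)$ are uniform on $[0,1]$. Kendall's rank correlation under $P_\theta$ is
\[
\tau(\theta)=\E\bigl[\operatorname{sign}(F(Z)-F(Z'))\operatorname{sign}(G(Z)-G(Z'))\bigr].
\]
Greiner's relation states that a bivariate normal pair with correlation $s$ has $\tau=\frac2\pi\arcsin s$.

\paragraph{IGO with Surrogate}
IGO draws $\lambda$ points and gives the weight $w_i$ to the $i$th best. When the points are ranked by $g$, the expected update of $m$ is the learning rate times $C^{1/2}\E[u(G(Z))Z]$, where
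\[
u(p)=\lambda\sum_{i=1}^\lambda w_i\binom{\lambda-1}{i-1}p^{i-1}(1-p)^{\lambda-i}
\]
(see \cite{ode,akimoto}). A positive correlation does not make this update useful. Nor does it make any other rule safe if that rule consults only the surrogate.

\begin{proposition}\label{prop:obstacles}
Let $d\ge3$ and $P_\theta=\cN(0,I)$.
\begin{enumerate}
\item[(a)] There are a linear $f$ and a surrogate with $\tau(\theta)>1/20$ whose expected mean update is zero for all $\lambda$ and all weights.
\item[(b)] There are linear $f_1,f_2,f_3$ with $f_1+f_2+f_3=0$ and one surrogate that has $\tau(\theta)=1/27$ with each of them. Hence no update computed from $\theta$ and $g$ alone decreases $J$ in expectation for all three.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{pf:obstacles}.\end{proof}

We address (a) by changing where the update is computed, and (b) by using a few true comparisons.

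\paragraph{Localized IGO Update}
A \emph{localization} is a triple $\omega=(q,t,b)\in(0,1)\times[0,1)\times\R^d$. It specifies the smaller Gaussian $\cN(b,(1-t)I)$ and the selected set $\{G\le q\}$. Let
\begin{align*}
M_G(\omega)&=\Pr\bigl[G(b+\sqrt{1-t}\,Z)\le q\bigr],\\
D_G(\omega)&=\E\bigl[\ind{G(b+\sqrt{1-t}\,Z)\le q}\,Z\bigr].
\end{align*}
Note that $0<M_G<1$. Up to a positive factor, $D_G$ is the infinite-population IGO mean update with truncation selection under the smaller Gaussian. Define $M_F$ and $D_F$ analogously.

\section{Alignment of Localized Updates}

We measure the quality of a localization by
\[
c(q,t,b)=\sup_{0<p<1}\bigl(\cos\angle(D_F(p,t,b),D_G(q,t,b))\bigr)_+ ,
\]
where the cosine is zero if either vector vanishes. Thus $c$ compares the surrogate update with the true update under the same Gaussian, at the best truncation level for $f$. Suppose that $f$ is linear, with unit steepest descent direction $v$ in the $z$-coordinates. Then every $D_F$ is a positive multiple of $v$, and $c$ is simply the positive part of the cosine between $D_G$ and $v$.

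Let $\cI(p)=\phi(\Phi^{-1}(p))$. We draw localizations from the measure
\begin{equation}\label{eq:nu}
\nu(dq\,dt\,db)=\sqrt\pi\,\frac{\norm{D_G(\omega)}^2}{\cI(M_G(\omega))}\;dq\;\frac{dt}{1-t}\;\cN(0,tI)(db).
\end{equation}
It is determined by $g$ and $\theta$ and does not involve $f$.

\begin{lemma}\label{lem:nu}
We have $\norm{D_G}\le\cI(M_G)$, and $\nu$ is a probability measure.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:nu}.\end{proof}

Let $Q(p,q)=\Pr[F(Z)\le p,\,G(Z)\le q]$ be the copula of $f$ and $g$, and let $Q_s$ be the Gaussian copula with correlation $s$. For $T\in(0,1)$, put $\varepsilon_T=\E|F(X)-F(X')|$, where $X,X'$ are jointly Gaussian $\cN(0,I)$ vectors with cross-covariance $TI$. The next result says that $Q$ can exceed $Q_s$ only to the extent that $c$ exceeds $s$.

\begin{proposition}\label{prop:copula}
For $s,T\in(0,1)$ there are functions $r,h\ge0$ on $(0,1)$ such that $Q(p,q)-Q_s(p,q)\le r(p)+h(q)$ for all $p,q$, and
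\[
\int_0^1 r(p)\,dp=\frac{\varepsilon_T}{2},\qquad
\int_0^1 h(q)\,dq=\frac{\E_\nu[(c^2-s^2)_+\ind{t\le T}]}{2\sqrt2\,\pi\,s\sqrt{1-s^2}} .
\]
Moreover, $\varepsilon_T\to0$ as $T\to1$.
\end{proposition}
\begin{proof}See Appendix~\ref{pf:copula}.\end{proof}

The tools come from the study of Gaussian isoperimetry and noise stability. We use the Brownian martingale of conditional probabilities as Barthe and Maurey \cite{barthe} and Eldan \cite{eldan} do, and the Hessian of $Q_s$ as Mossel and Neeman \cite{mossel} do. The additional observation is that the resulting drift is dominated by one probability measure $\nu$, whatever $f$ is.

\section{Kendall's Rank Correlation}

Write $S(\tau)=\sin(\pi\tau_+/2)$. The function $S^2$ is nondecreasing and $(\pi/2)$-Lipschitz on $(-\infty,1]$.

\begin{theorem}\label{thm:kendall}
Let $\omega_1,\dots,\omega_K$ be independent draws from $\nu$. For all $d$, $\theta$, $f$ and $g$,
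\[
\E\Bigl[\max_{j\le K}c(\omega_j)^2\Bigr]\ge\bigl(1-(5/6)^K\bigr)\,S(\tau(\theta))^2 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{pf:kendall}.\end{proof}

If $f$ and $g$ are linear, then $c=S(\tau(\theta))$ at every localization. The factor $S(\tau(\theta))^2$ therefore cannot be increased. The theorem reaches it with relative loss $\epsilon$ using $O(\ln(1/\epsilon))$ directions, uniformly in $\tau$ and $d$.

The analysis in \cite{akimoto} is motivated by the hypothesis that two functions with similar rankings produce similar updates. Theorem~\ref{thm:kendall} proves a localized version of this hypothesis for mean updates, at every positive correlation. By Proposition~\ref{prop:obstacles}(a), the version without localization is false.

Next we replace $\nu$ and $D_G$ by a procedure with a finite population. Given $R\ge1$ and $\lambda$, it generates one direction as follows.
\begin{enumerate}
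\item Draw $z_0,z_1,\dots,z_\lambda$ independently from $\cN(0,I)$. Independently of them, draw $t$ with $-\ln(1-t)$ uniform on $[0,R]$, and then $b\sim\cN(0,tI)$.
\item Set $x_0=m+C^{1/2}z_0$ and $x_i=m+C^{1/2}(b+\sqrt{1-t}\,z_i)$ for $i\ge1$.
\item Compute $\hat D=\lambda^{-1}\sum_{i=1}^\lambda\ind{g(x_i)\le g(x_0)}z_i$. Return $\hat v=\hat D/\norm{\hat D}$, or any fixed unit vector if $\hat D=0$.
\end{enumerate}

\begin{proposition}\label{prop:finite}
Let $f$ be linear with unit steepest descent direction $v$ in the $z$-coordinates. For $K$ independent runs of the procedure,
\[
\E\Bigl[\max_{j\le K}(\hat v_j\cdot v)_+^2\Bigr]\ge\bigl(1-e^{-K/(4R)}\bigr)\Bigl(S(\tau(\theta))^2-3e^{-R/2}-41R\sqrt{d/\lambda}\Bigr).
\]
\end{proposition}
\begin{proof}See Appendix~\ref{pf:finite}.\end{proof}

\section{Case Study: Strongly Convex Functions}\label{sec:case}

We allow an algorithm two operations. A \emph{comparison} tells it whether $f(x)\le f(y)$ for two points of its choice. A \emph{request} at a Gaussian $P_\theta$ of its choice returns a surrogate with $\tau(\theta)\ge\bar\tau$, which it may then evaluate anywhere. The surrogate can depend adversarially on $f$ and on the past. It cannot depend on random numbers drawn after the request.

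Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient and minimum $f^*$, and let $\kappa=L/\mu$. Suppose that we know $\mu$, $L$, a point $m_0$ and a positive bound $\Delta_0\ge f(m_0)-f^*$. For $\bar\tau\in(0,1]$ and $\epsilon\in(0,1)$, put $s=S(\bar\tau)$, $\delta=\epsilon s^2/6$, and
\begin{gather*}
R=2\ln(3/\delta),\qquad K=\lceil4R\ln(6/\epsilon)\rceil,\qquad \lambda=\lceil(41R/\delta)^2d\rceil,\\
\Delta_n=\Bigl(1-\frac{(1-\epsilon)s^2}{\kappa}\Bigr)^{n}\Delta_0,\qquad \Gamma_n=\sqrt{\frac{\epsilon\mu\Delta_n}{3}},\\
\sigma_n=\Bigl(\frac{\delta}{2\pi}\Bigr)^{3/2}\frac{\Gamma_n}{L\sqrt d},\qquad \eta_n=\frac{\delta\Gamma_n}{L}.
\end{gather*}
Iteration $n\ge0$ has three steps.
\begin{enumerate}
\item Request a surrogate at $\cN(m_n,\sigma_n^2I)$ and generate $\hat v_1,\dots,\hat v_K$ from it.
\item With $K-1$ comparisons, find the $\hat v$ among them that minimizes $f(m_n+\eta_n\hat v)$.
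\item By doubling and bisection, find the least integer $\ell\ge0$ such that $f(m_n+\ell\eta_n\hat v)\le f(m_n+(\ell+1)\eta_n\hat v)$. Set $m_{n+1}=m_n+\ell\eta_n\hat v$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
The sequence $f(m_n)$ is nonincreasing, and
\[
\E[f(m_n)]-f^*\le\Bigl(1-\frac{(1-\epsilon)\sin^2(\pi\bar\tau/2)}{\kappa}\Bigr)^n\Delta_0 .
\]
With $\Lambda=\ln(2/(\epsilon\bar\tau))$, each iteration uses one request, $O(d\,\epsilon^{-2}\bar\tau^{-4}\Lambda^4)$ evaluations of the surrogate, and $O(\Lambda^2+\ln\kappa)$ comparisons in expectation. The implied constants are absolute.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:upper}.\end{proof}

For $\kappa=1$ the factor is at most $\cos^2(\pi\bar\tau/2)+\epsilon$. In high dimension no algorithm does better, even with arbitrary covariance matrices and unlimited surrogate evaluations.

\begin{theorem}\label{thm:lower}
Let $\bar\tau,\epsilon\in(0,1)$, and let $d$ be sufficiently large in terms of $\bar\tau$ and $\epsilon$. Let $f(x)=\frac12\norm{x-x^*}^2$ with $x^*$ uniform in the unit ball. Requests can be answered by linear or convex quadratic surrogates so that the following holds. Every randomized algorithm that makes at most $n$ requests, and at most $k$ comparisons in expectation, outputs a point $\hat x$ with
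\[
\E[f(\hat x)]\ge\bigl((1-\epsilon)\cos^2(\pi\bar\tau/2)\bigr)^n\;4^{-k/d}\;\E[f(0)].
\]
\end{theorem}
\begin{proof}See Appendix~\ref{pf:lower}.\end{proof}

The two theorems determine the trade-off between the two operations. On the spherical function, a comparison of two mirror images reveals on which side of a hyperplane $x^*$ lies. Bisecting each coordinate therefore reaches $f\le2d\,4^{-k/d}$ with $k$ comparisons. Continuing with Theorem~\ref{thm:upper} gives
\[
\E[f(m_n)]\le\bigl(\cos^2(\pi\bar\tau/2)+\epsilon\bigr)^n\;4^{-k/d}\cdot 2d
\]
at the cost of $O(n\Lambda^2)$ further comparisons. Both exponential factors in Theorem~\ref{thm:lower} are thus attained. Equating them shows that, as $d\to\infty$ and in the limit of high accuracy, one surrogate is worth
\begin{equation}\label{eq:exchange}
d\log_2\sec(\pi\bar\tau/2)+o(d)\quad\text{comparisons.}
\end{equation}
The leading term is $d/2$ for $\bar\tau=1/2$, $d$ for $\bar\tau=2/3$, and about $2.1d$ for $\bar\tau=0.85$. An affine change of variables gives the same statement for every strictly convex quadratic with known Hessian.

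There are two implications. First, the value of a surrogate has no threshold. It is positive for every $\bar\tau>0$, and it is about $1.78\,\bar\tau^2d$ for small $\bar\tau$. Second, \eqref{eq:exchange} is a break-even budget. If building and testing a surrogate costs more than this many comparisons, then passing the Kendall test does not by itself guarantee a saving.

We now compare these results with earlier work. In the notation of \cite{akimoto}, the threshold required there is $1-M_w^2/(9L_u^2)$. Here $L_u=\max_{[0,1]}|u'|$, and $2M_w=\E|u(U)-u(U')|\le L_u/3$ for independent uniform $U,U'$. This gives the number $323/324$. The decrease guaranteed there is at most $M_w^2\Tr(CA)/(72dN_w)\le J/(36d)$, where $A$ is the Hessian and $N_w=\lambda^2\max_i w_i^2\ge M_w^2$. That theorem concerns the unmodified update with an arbitrary covariance matrix, so ours does not imply it. Kayhani and Arnold \cite{kayhani} model the surrogate error as Gaussian noise. The recent convergence analysis of IGO in \cite{kimura} involves no surrogate. Without a surrogate, the number of comparisons needed grows linearly with $d$ \cite{teytaud,richtarik}. Our lower bound combines the counting argument of \cite{teytaud} with a small family of admissible surrogates.

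Guided random search \cite{guided,cheng} takes a direction as input, and its rate is governed by the squared cosine between that direction and the gradient. Our passage from a cosine to a rate is this standard argument. Those works do not derive the cosine from a rank criterion.

The closest method we know is that of Diakonikolas et al.\ \cite{dkktz} for agnostic learning with queries. They use gradients of a Gaussian smoothing of the labels to reduce the learning of a half-space, with additive loss $\epsilon$, to a subspace of dimension $\mathrm{poly}(1/\epsilon)$. The idea that smoothed gradients at random points reveal a weakly correlated direction is already there. Applied to ranked pairs, their reduction suggests a dimension-free method with $\mathrm{poly}(1/\epsilon)$ comparisons. Theorem~\ref{thm:kendall} needs only $O(\ln(1/\epsilon))$ individual directions, has relative loss, and allows a nonlinear $f$.

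\section{Pearson Correlation on Weights}

Suppose that $w_1\ge\dots\ge w_\lambda$ and $w_1>w_\lambda$. Then $u$ is nonconstant and $u'\le0$ \cite{akimoto}. The second criterion of \cite{akimoto} is the Pearson correlation $\rho(\theta)$ between $u(F(Z))$ and $u(G(Z))$. Let $\varrho_u(s)$ be its value when the copula is $Q_s$. The function $\varrho_u$ is an increasing bijection of $[0,1]$ (see Appendix~\ref{pf:pearson}). Let $a_1=\E[Y\,u(\Phi(Y))]$ for a standard normal $Y$.

\begin{theorem}\label{thm:pearson}
Suppose that $\rho(\theta)\ge\bar\rho\in(0,1)$, and put
\[
\bar s=\varrho_u^{-1}(\bar\rho),\qquad \chi=\frac{\pi a_1^2}{\sqrt2\,L_u^2}\sqrt{1-\bar s^2}.
\]
Then $0<\chi<1$, and independent draws $\omega_1,\dots,\omega_K$ from $\nu$ satisfy
\[
\E\Bigl[\max_{j\le K}c(\omega_j)^2\Bigr]\ge\bigl(1-(1-\chi)^K\bigr)\,\bar s^2 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{pf:pearson}.\end{proof}

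Linear pairs again show that $\bar s$ cannot be increased. The measure $\nu$ is the same for both criteria. Hence, as $K\to\infty$, the thresholds $\bar\tau$ and $\bar\rho$ guarantee the same alignment exactly when $\bar\rho=\varrho_u(\sin(\pi\bar\tau/2))$.

\section{Conclusion}

We studied how much progress a rank correlation test guarantees when the algorithm is free to choose how it uses the surrogate. First, a few localized IGO updates recover almost the cosine that a linear surrogate with the same correlation would give (Theorems~\ref{thm:kendall} and~\ref{thm:pearson}). Second, every positive Kendall threshold yields dimension-free linear convergence on smooth strongly convex functions (Theorem~\ref{thm:upper}). Third, the rate is optimal on the spherical function in high dimension, which gives the exchange rate \eqref{eq:exchange} (Theorem~\ref{thm:lower}).

The analysis has several limitations. First, as in \cite{akimoto}, we assume that the population correlation is maintained, and we do not count the cost of maintaining it. Second, the lower bound applies to algorithms that compare objective values, and it matches the upper bound only for $\kappa=1$. Third, our algorithm needs $\mu$, $L$ and $\Delta_0$, does not adapt the shape of its covariance matrix, and has large constants. We have not tested it numerically. Finally, we do not know whether a bounded number of directions can attain $\sin^2(\pi\tau/2)$ with no loss at all.

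\appendix
\section{Proof}

\subsection{Proof of Proposition~\ref{prop:obstacles}}\label{pf:obstacles}

(a) Let $f(z)=z_1$. Let $g(z)=e^{-z_1^2/2}$ for $z_1<0$, and $g(z)=1-e^{-z_1^2/2}$ for $z_1\ge0$. For $y\in(0,1)$, the two parts of $\{g\le y\}$ contribute $-y\phi(0)$ and $y\phi(0)$ to $\E[Z_1\ind{g(Z)\le y}]$. The other coordinates are independent of $g(Z)$. Hence $\E[Z\mid g(Z)]=0$, and the expected mean update vanishes.

Pairs whose first coordinates have the same sign are concordant. Conditionally on opposite signs, a pair is concordant with probability $P=\Pr[e^{-Y^2/2}+e^{-Y'^2/2}<1]$, where $Y,Y'$ are independent standard normal variables. Thus
\[
\tau=\tfrac12+\tfrac12(2P-1)=P\ge\Pr\bigl[|Y|>\sqrt{2\ln2}\bigr]^2>0.23^2>1/20.
\]

(b) Take unit vectors $v_1,v_2,v_3$ with sum zero in the plane of the first two coordinates, and let $f_j(z)=v_j\cdot z$. Let $i(z)\in\{1,2,3\}$ be the tercile of $z_3$, and let $g(z)=i(z)+\Phi(v_{i(z)}\cdot z)$. Pairs in different terciles are ordered independently of $f_j$ and contribute zero to $\tau$. Pairs in tercile $i$ contribute $\frac19\cdot\frac2\pi\arcsin(v_i\cdot v_j)$. The total is $\frac19(1-\frac13-\frac13)=\frac1{27}$. For any update, the three changes in $J$ sum to zero.\qed

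\subsection{Proof of Lemma~\ref{lem:nu}}\label{pf:nu}

Let $y$ be a unit vector. Among sets $A$ of Gaussian measure $M$, the integral $\E[\ind{Z\in A}\,y\cdot Z]$ is largest for a half-space with inner normal $y$, where it equals $\cI(M)$. This proves the first claim.

Let $(B_t)_{0\le t\le1}$ be a standard Brownian motion in $\R^d$, and fix $q$. The process $M_t=M_G(q,t,B_t)$ is the conditional probability of $\{G(B_1)\le q\}$ given the path up to time $t$. It is a martingale with $M_0=q$, and it converges almost surely to $\ind{G(B_1)\le q}$. For $t<1$, the function $M_G$ is smooth in $(t,b)$ with $\nabla_bM_G=D_G/\sqrt{1-t}$. Therefore
\begin{equation}\label{eq:dM}
dM_t=(1-t)^{-1/2}\,D_G(q,t,B_t)\cdot dB_t .
\end{equation}
We have $\cI'=-\Phi^{-1}$ and $\cI''=-1/\cI$. By the first claim, $|\cI'(M_G)|\,\norm{D_G}\le\sup_y|y|\phi(y)<\infty$. For $T<1$, It\^o's formula thus gives
\[
\E[\cI(M_T)]=\cI(q)-\frac12\,\E\int_0^T\frac{\norm{D_G}^2}{\cI(M_G)}\,\frac{dt}{1-t}.
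\]
The left side tends to zero as $T\to1$. The total mass of $\nu$ is therefore $2\sqrt\pi\int_0^1\cI(q)\,dq=2\sqrt\pi\int_\R\phi^2=1$.\qed

\subsection{Proof of Proposition~\ref{prop:copula}}\label{pf:copula}

The vector $D_F$ is continuous in $p$, so the supremum defining $c$ can be restricted to rational $p$. In particular, $c$ is measurable.

Fix $p$ and $q$. Let $M_t$ be as in \eqref{eq:dM}, and let $N_t=M_F(p,t,B_t)$, which satisfies the analogous equation. Put
\[
x=\Phi^{-1}(N_t),\quad y=\Phi^{-1}(M_t),\quad
\alpha=\frac{D_F(p,t,B_t)}{\phi(x)},\quad \beta=\frac{D_G(q,t,B_t)}{\phi(y)}.
\]
Let $\phi_s$ be the standard bivariate normal density with correlation $s$. At $(\Phi(x),\Phi(y))$ we have $\partial_1Q_s=\Phi((y-sx)/\sqrt{1-s^2})$, and symmetrically for $\partial_2Q_s$. Differentiating once more gives
\[
\partial_{11}Q_s=-\frac{s\,\phi_s(x,y)}{\phi(x)^2},\qquad
\partial_{12}Q_s=\frac{\phi_s(x,y)}{\phi(x)\phi(y)},\qquad
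\partial_{22}Q_s=-\frac{s\,\phi_s(x,y)}{\phi(y)^2}.
\]
The first derivatives of $Q_s$ and the vectors $D_F,D_G$ are bounded, so It\^o's formula yields
\begin{multline*}
\E[Q_s(N_T,M_T)]-Q_s(p,q)\\
=\frac12\,\E\int_0^T\phi_s(x,y)\bigl(2\alpha\cdot\beta-s\norm\alpha^2-s\norm\beta^2\bigr)\frac{dt}{1-t}.
\end{multline*}
With $c=c(q,t,B_t)$, completing the square gives
\[
2\alpha\cdot\beta-s\norm\alpha^2\le2c\norm\alpha\norm\beta-s\norm\alpha^2\le c^2\norm\beta^2/s .
\]
Also, $\phi_s(x,y)\le\phi(y)/\sqrt{2\pi(1-s^2)}$ and $\phi(y)\norm\beta^2=\norm{D_G}^2/\cI(M_G)$. Consequently $\E[Q_s(N_T,M_T)]-Q_s(p,q)\le h(q)$, where
\[
h(q)=\frac{1}{2s\sqrt{2\pi(1-s^2)}}\;\E\int_0^T(c^2-s^2)_+\,\frac{\norm{D_G}^2}{\cI(M_G)}\,\frac{dt}{1-t}.
\]
This bound does not depend on $p$. By \eqref{eq:nu}, its integral over $q$ has the stated value.

Conditioning on $B_T$ gives $Q(p,q)\le\E[\min\{N_T,M_T\}]$. Since $s\ge0$, Slepian's inequality gives $Q_s(N_T,M_T)\ge N_TM_T$. As $\min\{a,a'\}-aa'\le a(1-a)$ on $[0,1]^2$, we obtain
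\[
Q(p,q)-\E[Q_s(N_T,M_T)]\le r(p):=\E[N_T(1-N_T)].
\]
Adding the two bounds proves the inequality.

Let $X,X'$ be conditionally independent copies of $B_1$ given $B_T$. Then $r(p)=\Pr[F(X)\le p<F(X')]$, so $\int_0^1r=\E(F(X')-F(X))_+=\varepsilon_T/2$. Finally, $N_T$ converges almost surely to an indicator as $T\to1$. Dominated convergence gives $\varepsilon_T\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:kendall}}\label{pf:kendall}

\begin{lemma}\label{lem:max}
Let $Y_1,\dots,Y_K$ be bounded, nonnegative and i.i.d. Suppose that $\E(Y_1-x)_+\ge\chi(a-x)$ for all $x\ge0$, where $\chi\in(0,1]$ and $a\in\R$. Then $\E[\max_jY_j]\ge(1-(1-\chi)^K)a$.
\end{lemma}
\begin{proof}
Let $V_0=0$ and $V_j=V_{j-1}+(Y_j-V_{j-1})_+$, the running maximum. The hypothesis gives $\E[a-V_j\mid V_{j-1}]\le(1-\chi)(a-V_{j-1})$. Take expectations and iterate.
\end{proof}

We first prove that, for all $T\in(0,1)$ and $x\ge0$,
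\begin{equation}\label{eq:key}
\E_\nu\bigl[(c^2-x)_+\ind{t\le T}\bigr]\ge\frac{S(\tau(\theta)-4\varepsilon_T)^2-x}{4\sqrt2}.
\end{equation}
We use two standard identities for copulas: $\tau=4\int Q\,dQ-1$ and $\int Q\,dQ_s=\int Q_s\,dQ$ \cite[Section~5.1]{nelsen}. With Greiner's relation and Proposition~\ref{prop:copula}, they give
\[
\tau(\theta)-\frac2\pi\arcsin s=4\int(Q-Q_s)\,d(Q+Q_s)\le4\varepsilon_T+8\int_0^1h,
\]
because $Q$ and $Q_s$ have uniform marginals. Put $A=\frac\pi2(\tau(\theta)-4\varepsilon_T)\le\frac\pi2$ and $s=\sin a$, with $0<a<\frac\pi2$. Rearranging, we get
\begin{equation}\label{eq:angle}
\E_\nu\bigl[(c^2-\sin^2a)_+\ind{t\le T}\bigr]\ge\frac{(A-a)\sin2a}{2\sqrt2}.
\end{equation}

Inequality \eqref{eq:key} is trivial unless $A>0$ and $x=\sin^2a_0$ with $0\le a_0<A$. In that case take $a=\max\{a_0,A/2\}$. The left side of \eqref{eq:key} is then at least the left side of \eqref{eq:angle}. It remains to check that
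\[
\sin^2A-\sin^2a_0\le2(A-a)\sin2a .
\]
If $a=A/2$, the right side is $A\sin A\ge\sin^2A$. If $a=a_0>A/2$, we use that $(\sin y)/y$ decreases on $(0,\pi]$:
\[
\sin^2A-\sin^2a=\sin(A-a)\sin(A+a)\le(A-a)\,\frac{A+a}{2a}\sin2a\le\tfrac32(A-a)\sin2a .
\]
This proves \eqref{eq:key}. Now let $T\to1$ and apply Lemma~\ref{lem:max} with $\chi=1/(4\sqrt2)>1/6$.\qed

\subsection{Proof of Proposition~\ref{prop:finite}}\label{pf:finite}

Let $T=1-e^{-R}$. Since $F(z)=\Phi(-v\cdot z)$ and $v\cdot(X-X')\sim\cN(0,2e^{-R})$,
\[
4\varepsilon_T\le4\phi(0)\,\E|v\cdot(X-X')|=\frac{4\sqrt2}{\pi}e^{-R/2}.
\]
Hence $S(\tau(\theta)-4\varepsilon_T)^2\ge S(\tau(\theta))^2-3e^{-R/2}$.

The level $q=G(z_0)$ is uniform. The set $\{z:g(m+C^{1/2}z)\le g(x_0)\}$ is contained in $\{G\le q\}$, and both have Gaussian measure $q$. They therefore agree up to a null set. Given $\omega=(q,t,b)$, it follows that $\E[\hat D\mid\omega]=D_G$ and $\E[\norm{\hat D-D_G}^2\mid\omega]\le d/\lambda$.

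The restriction of $\nu$ to $\{t\le T\}$ has a density $W$ with respect to the law of $\omega$. By Lemma~\ref{lem:nu},
\[
W=\sqrt\pi R\,\frac{\norm{D_G}^2}{\cI(M_G)}\le\sqrt\pi R\,\norm{D_G}\le\frac R{\sqrt2}.
\]
Let $\hat c=(\hat v\cdot v)_+$. If $D_G\ne0$, then
\[
|\hat c^2-c^2|\le2\,\Bigl\lVert\hat v-\frac{D_G}{\norm{D_G}}\Bigr\rVert\le\frac{4\norm{\hat D-D_G}}{\norm{D_G}},
\]
and this also holds when $\hat D=0$. If $D_G=0$, then $W=0$. Thus $\E[W|\hat c^2-c^2|]\le4\sqrt\pi R\sqrt{d/\lambda}$. By \eqref{eq:key}, for every $x\ge0$,
\begin{align*}
\frac R{\sqrt2}\,\E(\hat c^2-x)_+&\ge\E[W(\hat c^2-x)_+]\\
&\ge\frac{S(\tau(\theta))^2-3e^{-R/2}-16\sqrt{2\pi}\,R\sqrt{d/\lambda}-x}{4\sqrt2}.
\end{align*}
Since $16\sqrt{2\pi}<41$, Lemma~\ref{lem:max} with $\chi=1/(4R)$ proves the claim when the second factor in the statement is nonnegative. Otherwise the claim is trivial.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

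By convexity, the condition in Step~3 is monotone in $\ell$, and $m_{n+1}$ minimizes $f$ over the grid $m_n+\eta_n\{0,1,2,\dots\}\hat v$. In particular, $f(m_{n+1})\le f(m_n)$.

Condition on the past and on the surrogate of iteration $n$, and drop the index $n$ from $m,\sigma,\eta$. Let $\Gamma=\norm{\nabla f(m)}$. Suppose first that $\Gamma\ge\Gamma_n$, and write $\nabla f(m)=-\Gamma v$.

\emph{Linearization.} Write $f(m+\sigma z)=f(m)-\sigma\Gamma\,v\cdot z+\xi(z)$. Then $\norm{\nabla\xi(z)}\le L\sigma^2\norm z$, so the Gaussian Poincar\'e inequality gives $\Var\xi(Z)\le L^2\sigma^4d$. Put
\[
Y=\frac{v\cdot(Z-Z')}{\sqrt2},\qquad Y'=\frac{\xi(Z)-\xi(Z')}{\sqrt2\,\sigma\Gamma},\qquad a=\frac{\delta}{2\pi}.
\]
Here $Y$ is standard normal, and $\E[Y'^2]\le L^2\sigma^2d/\Gamma^2\le a^3$. The function $f$ and its linearization order the pair $(Z,Z')$ differently only if $|Y'|\ge|Y|$. This has probability at most
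\[
\Pr[|Y|\le a]+\Pr[|Y'|\ge a]\le2a.
\]
The Kendall correlation $\tau'$ between $g$ and the linearization is therefore at least $\bar\tau-4a$, and $S(\tau')^2\ge s^2-\delta$. Let $c_*=\max_j(\hat v_j\cdot v)_+$. Proposition~\ref{prop:finite}, applied to the linearization, gives
\[
\E[c_*^2]\ge(1-\epsilon/6)(s^2-3\delta)\ge s^2-4\delta .
\]

\emph{Decrease.} For every unit vector $y$, convexity and smoothness give
\[
0\le f(m+\eta y)-f(m)+\eta\Gamma\,v\cdot y\le L\eta^2/2.
\]
Suppose that $\Gamma c_*>L\eta/2$. The winner of Step~2 then has slope $\gamma:=\Gamma\,v\cdot\hat v\ge\Gamma c_*-L\eta/2>0$. The grid contains a step length within $\eta/2$ of $\gamma/L$, so smoothness gives
\[
f(m)-f(m_{n+1})\ge\frac{\gamma^2-L^2\eta^2/4}{2L}\ge\frac{\Gamma^2c_*^2-\Gamma L\eta}{2L}.
\]
If $\Gamma c_*\le L\eta/2$, the last expression is nonpositive and the bound by it still holds. Since $L\eta\le\delta\Gamma$, the expected decrease is at least $(s^2-5\delta)\Gamma^2/(2L)$.

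If instead $\Gamma<\Gamma_n$, the decrease is at least zero. In both cases the expected decrease is at least
\[
\frac{(s^2-5\delta)\Gamma^2-s^2\Gamma_n^2}{2L}\ge\frac{s^2-5\delta}{\kappa}\,(f(m)-f^*)-\frac{\delta\Delta_n}{\kappa},
\]
where we used $\Gamma^2\ge2\mu(f(m)-f^*)$. Thus $\E[f(m_n)]-f^*\le\Delta_n$ implies
\[
\E[f(m_{n+1})]-f^*\le\Bigl(1-\frac{s^2-6\delta}{\kappa}\Bigr)\Delta_n=\Delta_{n+1}.
\]

\emph{Cost.} Step~3 takes $O(\ln(\ell+2))$ comparisons. Both $m_n$ and $m_{n+1}$ lie within $\sqrt{2(f(m_n)-f^*)/\mu}$ of the minimizer. By Jensen's inequality,
\[
\E[\ell]\le\frac{2\sqrt{2\Delta_n/\mu}}{\eta_n}=\frac{2\sqrt6\,\kappa}{\delta\sqrt\epsilon}.
\]
Since $s\ge\bar\tau$, a second use of Jensen's inequality bounds the expected cost of Step~3 by $O(\Lambda+\ln\kappa)$. Step~2 takes $K-1=O(\Lambda^2)$ comparisons, and Step~1 evaluates the surrogate $K(\lambda+1)$ times.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

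Let $\vartheta_0=\frac\pi2(1-\bar\tau)$, so that $\sin\vartheta_0=\cos(\pi\bar\tau/2)$. Fix $\vartheta\in(0,\vartheta_0)$ with $\sin^2\vartheta>(1-\epsilon)\sin^2\vartheta_0$. Fix $\eta\in(0,1)$ so small that $\sin\vartheta+3\eta<1$ and
\[
\arcsin(\sin\vartheta+3\eta)+3\pi\eta\le\vartheta_0.
\]
We use the following covering theorem \cite{wyner}. There are sets $\mathcal Y_d$ of unit vectors, with $|\mathcal Y_d|^{1/d}\to1/\sin\vartheta$, such that every nonzero vector in $\R^d$ is within angle $\vartheta$ of a member of $\mathcal Y_d$.

\emph{A short list of surrogates.} Fix $\theta$. Up to an additive constant and a positive factor, $f$ equals $a\cdot z+\frac12z^{\mathrm T}Hz$ in the $z$-coordinates. Here $H$ is the positive multiple of $C$ with $\Tr H^2=2$, and only $a$ depends on $x^*$. Let $\xi=H(Z+Z')/2$. This is a centered Gaussian vector with $\E\norm\xi^2=1$, and it is independent of $Z-Z'$. The values at $Z$ and $Z'$ differ by $(a+\xi)\cdot(Z-Z')$. Conditioning on $\xi$ and applying Greiner's relation, we obtain
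\begin{align*}
\tau(\theta)&=1-\tfrac2\pi\,\E[\angle(a+\xi,y)] &&\text{for the surrogate } y\cdot z,\\
\tau(\theta)&=1-\tfrac2\pi\,\E[\angle(a+\xi,\hat a+\xi)] &&\text{for the surrogate } \hat a\cdot z+\tfrac12z^{\mathrm T}Hz.
\end{align*}
A surrogate of either type is admissible if the mean angle is at most $\vartheta_0$.

If $\norm a>1/\eta$, take $y\in\mathcal Y_d$ within angle $\vartheta$ of $a$. Since $\angle(a,a+\xi)\le\pi\norm\xi/\norm a$, the mean angle is at most $\vartheta+\pi\eta\le\vartheta_0$.

Now let $\norm a\le1/\eta$. Let $V$ be spanned by the $\lceil\eta^{-6}\rceil$ leading eigenvectors of $H$, where we assume $d>\lceil\eta^{-6}\rceil$. The variance of $\xi$ along any unit vector of $V^\perp$ is at most $\eta^6$. Write $a=a'+a''$ with $a'\in V$ and $a''\in V^\perp$. Choose
\begin{itemize}
\item $\hat a'$ within $\eta^2$ of $a'$, from a fixed finite net of the ball of radius $1/\eta$ in $V$;
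\item $y\in\mathcal Y_d$ within angle $\vartheta$ of $a''$ (any $y$ if $a''=0$);
\item an integer $j\in[0,\eta^{-3}]$ with $|j\eta^2-a''\cdot y|\le\eta^2$.
\end{itemize}
Then $\hat a=\hat a'+j\eta^2y$ satisfies $\norm{a-\hat a}\le\norm{a''}\sin\vartheta+2\eta^2$.

Project $a+\xi$ on the direction of $a''$. Chebyshev's inequality shows that $\norm{a''}\le\norm{a+\xi}+\eta^2$, except with probability at most $\eta^2$. If $\gamma_1,\dots,\gamma_d$ are the eigenvalues of the covariance of $\xi$, then $\sum_i\gamma_i=1$ and
\[
\Pr[\norm{a+\xi}\le\eta]\le\sqrt e\;\E\bigl[e^{-\norm{a+\xi}^2/(2\eta^2)}\bigr]\le\sqrt e\prod_i(1+\gamma_i/\eta^2)^{-1/2}\le\sqrt e\,\eta .
\]
With probability at least $1-3\eta$, we therefore have $\norm{a-\hat a}\le(\sin\vartheta+3\eta)\norm{a+\xi}$. On this event the angle is at most $\arcsin(\sin\vartheta+3\eta)$. By the choice of $\eta$, the mean angle is at most $\vartheta_0$.

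We have built, for each $\theta$, a list of at most $N=N_\eta|\mathcal Y_d|$ surrogates, where $N_\eta$ depends only on $\eta$. The list does not depend on $x^*$, and it contains an admissible surrogate for every $x^*$. We answer each request with the first admissible member. For large $d$,
\begin{equation}\label{eq:N}
N^{-2/d}\ge(1-\epsilon)\cos^2(\pi\bar\tau/2).
\end{equation}

\emph{Counting.} Fix the random seed of the algorithm. Its possible transcripts $i$ are the leaves of a tree with at most $N$ branches at a request and two at a comparison. Let $p_i$ be the probability of transcript $i$, and let $k_i$ be its number of comparisons. Kraft's inequality gives $\sum_iN^{-n}2^{-k_i}\le1$. Gibbs' inequality then gives
\[
\sum_ip_i\ln(1/p_i)\le n\ln N+\bar k\ln2,\qquad\text{where }\bar k=\sum_ip_ik_i .
\]
Given transcript $i$, the output is fixed, and $x^*$ is uniform on a set whose volume is $p_i$ times that of the unit ball. Among sets of this volume, a ball centered at the output minimizes the mean squared distance to it. Hence $\E[f(\hat x)\mid i]\ge p_i^{2/d}\,\E[f(0)]$. By Jensen's inequality,
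\[
\sum_ip_i\,p_i^{2/d}\ge\exp\Bigl(-\frac2d\sum_ip_i\ln(1/p_i)\Bigr)\ge N^{-2n/d}\,4^{-\bar k/d}.
\]
Average over the seed, use the convexity of $\bar k\mapsto4^{-\bar k/d}$, and apply \eqref{eq:N}.\qed

\subsection{Proof of Theorem~\ref{thm:pearson}}\label{pf:pearson}

Let $a_j$ be the coefficients of $u\circ\Phi$ in the orthonormal Hermite basis, and let $U_u=\sum_{j\ge1}a_j^2$ be its variance. Mehler's formula gives $U_u\varrho_u(s)=\sum_{j\ge1}a_j^2s^j$. Gaussian integration by parts gives $a_1=\E[u'(\Phi(Y))\phi(Y)]$, so $0<|a_1|\le L_u/(2\sqrt\pi)$. Hence $\varrho_u$ is an increasing bijection of $[0,1]$, and $0<\chi<1$.

Let $0<s<\bar s$. We have $0\le u'(p)u'(q)\le L_u^2$, so Hoeffding's covariance identity and Proposition~\ref{prop:copula} give
\begin{align*}
a_1^2(\bar s-s)&\le U_u\bigl(\rho(\theta)-\varrho_u(s)\bigr)\\
&=\iint(Q-Q_s)(p,q)\,u'(p)u'(q)\,dp\,dq\le L_u^2\Bigl(\frac{\varepsilon_T}2+\int_0^1h\Bigr).
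\end{align*}
Letting $T\to1$ and using $\sqrt{1-s^2}\ge\sqrt{1-\bar s^2}$, we get
\[
\E_\nu(c^2-s^2)_+\ge4\chi\,s(\bar s-s).
\]
For $0\le x<\bar s^2$, take $s=\max\{\sqrt x,\bar s/2\}$. If $s=\bar s/2$, then $4s(\bar s-s)=\bar s^2$. Otherwise $\bar s^2-x=(\bar s+s)(\bar s-s)\le3s(\bar s-s)$. In both cases $\E_\nu(c^2-x)_+\ge\chi(\bar s^2-x)$, and this is trivial for $x\ge\bar s^2$. Lemma~\ref{lem:max} gives the claim.\qed

\end{document}
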